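\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\wt}{\widetilde}

\title{One Binary Instrumental Variable Generically Identifies a\\
Dependent Competing Risk Model with Multiplicative Frailties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the efficacy of a binary treatment when unmeasured factors affect treatment uptake, every competing cause of failure, and dropout. Each cause-specific hazard is an unspecified function of time and treatment multiplied by its own frailty. The joint law of the frailties is unknown, and no exogenous regressor, copula or constant hazard ratio is assumed. We show that one monotone binary instrument identifies the population cumulative incidence functions under either treatment, and the joint law of the latent failure times, throughout follow-up. The conditions are finite second moments, a rank condition on the way uptake depends on the frailties, and the absence of analytic relations among the baseline hazards and their integrals. The last condition holds for almost every choice of hazards, that is, with probability one after an arbitrarily small smooth random perturbation of any given choice. It cannot be dropped, since identification can fail for polynomial spline hazards. For frailties with known positive bounds and almost every choice of Lipschitz hazards, the curves can be estimated at a polynomial rate. The rate is $n^{-1/2+o(1)}$ if uptake also varies with each frailty near its lower endpoint. These rates hold at a fixed model and are not claimed to be uniform.
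\end{abstract}

\section{Introduction}
A randomized trial protects the comparison of assigned treatments, but patients and physicians usually want to know the effect of the treatment that is taken. When uptake depends on prognostic factors that were never recorded, an instrumental variable (IV) offers a way to recover this effect. With competing risks, unrecorded factors cause two problems. They confound the treatment, and they make the causes of failure and dropout depend on each other. The second problem remains even under perfect randomization, because the time and cause of the first event do not determine the joint law of the latent failure times \cite{tsiatis}.

Zheng \emph{et al.} \cite{zheng} studied the effect of rituximab on relapse and non-relapse mortality after transplantation, with calendar period as a binary instrument. They extended the two-stage estimator of Li \emph{et al.} \cite{li} to an additive subdistribution hazard model. They also pointed out its limitations: a linear first stage has to be fitted to a binary exposure, the fitted hazard may be negative, and the assumption on censoring is strong. We return to the question behind their analysis. Can a single binary instrument reveal the cumulative incidence function (CIF) of each cause under each treatment, when every cause, and dropout as well, has its own unmeasured risk factor?

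Later IV methods for competing risks use additive or structural nested models for the effect \cite{ying,mv,ldz}, restrict attention to compliers \cite{richardson}, or assume rank invariance for a scalar disturbance \cite{beyhum}. Crommen \emph{et al.} \cite{crommen} and Willems \emph{et al.} \cite{willems} treat confounding and dependent censoring together through a parametric joint model. The closest nonparametric results on dependent risks are those of Heckman and Honor\'e \cite{hh} and Abbring and van den Berg \cite{avdb}. They identify the joint law of the latent times from regressors that are independent of the frailties, act proportionally over time, and move the cause-specific risk scores over an open set. With discrete regressors, the literature has turned to bounds \cite{hlm} or to covariates that are excluded from particular causes \cite{akhmedov}.

We use the multivariate frailty structure of \cite{avdb}, but remove the exogenous regressors and the proportionality over time, and let treatment depend on the frailties. Among untreated subjects, the two instrument groups share their baseline hazards and differ in their frailty distributions. We show that this difference identifies the dependence between the risks and the causal CIFs. The result requires a monotone instrument, second moments, a rank condition, and baseline hazards that satisfy no analytic relation. To our knowledge, identification from so little variation has not been shown before in this model.

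The difficulty is that the data reveal a function of $K$ variables only along a curve. Our main technical result is that almost every smooth curve is non-pluripolar, so that analytic functions can be recovered from it with H\"older stability. Diederich and Forn\ae ss \cite{df} constructed a smooth curve with this property, whereas quasianalytic curves do not have it \cite{clp}. For frailties with known positive bounds this gives a polynomial rate. Under one further condition on uptake, every exponent below $1/2$ is attained.

Section 2 describes the model and the estimation procedure. Section 3 states the assumptions and results. Section 4 relates them to the transplant study, and Section 5 discusses their limits. All proofs are in the appendix.

\section{Model}
\subsection{Notation}
Let $T$ be the time of the first event and $\epsilon\in\{1,\dots,K\}$ its cause, with $K\ge2$. Informative dropout, if present, is counted as one of the causes. The exposure $X_e$ and the instrument $X_I$ are binary, with $0<P(X_I=1)<1$. The unobserved risk factors enter through a vector of frailties $U\in(0,\infty)^K$. Measured covariates are not needed, and the identification result can be applied within their levels.

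We study a finite period $[0,\tau]$. There may also be an ordinary censoring time $C$, independent of $(T,\epsilon)$ given $(X_e,X_I)$, with $P(C\ge\tau\mid X_e,X_I)>0$. With $T^*=\min(T,C)$ and $\delta=I(T\le C)$, we observe $n$ independent copies of $(T^*,\delta,\delta\epsilon,X_e,X_I)$. Their law determines the \emph{observable curves}
\[
S_{xz}(t)=P(X_e=x,T>t\mid X_I=z),\qquad
F_{xzk}(t)=P(X_e=x,T\le t,\epsilon=k\mid X_I=z)
\]
on $[0,\tau]$. We write $\partial_k$ for the $k$th partial derivative, $e_k$ for the $k$th unit vector, and $\|f\|_A=\sup_A|f|$.

\subsection{Structural Frailty Model for Cause-specific Hazards}
A \emph{model} is a specification in which $X_I$ is independent of $U$ and the hazard of cause $k$ given $(X_e=x,X_I=z,U)$ is
\begin{equation}\label{model}
\lambda_{xk}(t)\,U_k,\qquad k=1,\dots,K .
\end{equation}
The unknown functions $\lambda_{xk}$ are positive, continuous and integrable on $(0,\tau]$. The exclusion restriction is that they do not depend on $z$. The law of $U$ and the uptake probabilities $\pi_z(u)=P(X_e=1\mid X_I=z,U=u)$ are also unknown. The hazard ratio $\lambda_{1k}(t)/\lambda_{0k}(t)$ may vary with time.

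Put $\lambda_x=(\lambda_{x1},\dots,\lambda_{xK})$, $\Lambda_x(t)=\int_0^t\lambda_x$, and
\[
M_{xz}(s)=E\{I(X_e=x)e^{-s\cdot U}\mid X_I=z\},\qquad L(s)=Ee^{-s\cdot U},\qquad L_k(v)=L(ve_k).
\]
These transforms are continuous on the closed positive orthant and analytic in its interior. Integrating out $U$ gives
\begin{equation}\label{obs}
S_{xz}(t)=M_{xz}\{\Lambda_x(t)\},\qquad
F_{xzk}(t)=-\int_0^t\partial_kM_{xz}(\Lambda_x)\,d\Lambda_{xk}.
\end{equation}
Independence of $X_I$ and $U$ gives
\begin{equation}\label{indep}
L=M_{0z}+M_{1z},\qquad
M_c:=M_{00}-M_{01}=M_{11}-M_{10}=E[\{\pi_1(U)-\pi_0(U)\}e^{-s\cdot U}].
\end{equation}

To define the targets, let $a\in\{0,1,\varnothing\}^K$. Set $\Lambda^a_k=\Lambda_{a_kk}$ if $a_k\in\{0,1\}$, and $\Lambda^a_k=0$ if $a_k=\varnothing$. Define
\begin{equation}\label{target}
F^a_k(t)=-\int_0^t\partial_kL(\Lambda^a)\,d\Lambda^a_k,\qquad
S^a(t_1,\dots,t_K)=L\{\Lambda_1^a(t_1),\dots,\Lambda_K^a(t_K)\},
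\end{equation}
with $F_k^a=0$ if $a_k=\varnothing$. When (\ref{model}) is read causally, $a=(x,\dots,x)$ gives the population CIFs under treatment $x$. If cause $K$ is dropout, $a=(x,\dots,x,\varnothing)$ gives the CIFs with dropout prevented. Mixed choices let treatment act on some causes only, as in the separable effects of \cite{stensrud}. The function $S^a$ is the joint survival function of latent failure times that are independent given $U$.

Call $\Phi(s)=(\psi_1(s_1),\dots,\psi_K(s_K))$ a \emph{change of scales} if each $\psi_k$ is an increasing homeomorphism of $[0,\infty)$, analytic with positive derivative on $(0,\infty)$. By the chain rule, replacing $(M_{xz},\Lambda_x)$ by $(M_{xz}\circ\Phi,\Phi^{-1}\circ\Lambda_x)$ changes neither (\ref{obs}) nor (\ref{target}). It is therefore enough to identify the model up to a change of scales. For this we use
\[
r_k=\frac{\partial_kM_{01}}{\partial_kM_{00}},\qquad H=(M_{00},M_{01},r_1,\dots,r_K).
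\]
The vector $H\{\Lambda_0(t)\}$ is observable, because $r_k\{\Lambda_0(t)\}=dF_{01k}(t)/dF_{00k}(t)$.

The idea is easiest to see for $K=2$. In the plane with coordinates $(M_{00},M_{01})$, increasing only the $k$th cumulative hazard moves a point in a direction of slope $r_k$. The data show these two slopes along one curve. If an analytic function is determined by its values on that curve, the slopes are known off the curve as well. We can then follow what would happen if one risk acted without the other.

For estimation, let $\Theta$ be the class of all models with $U\in[u_-,u_+]^K$, where $0<u_-<u_+$ are given. First estimate $S_{xz}$ and $F_{xzk}$ by multiplying the Kaplan--Meier and Aalen--Johansen estimators in cell $(x,z)$ by the sample value of $P(X_e=x\mid X_I=z)$. The uniform error is $O_p(n^{-1/2})$ \cite[Chapter IV]{abgk}. Then let $\widehat\Theta_n$ consist of the models in $\Theta$ whose observable curves are uniformly within $n^{-1/2}\log n$ of these estimates. Any member of $\widehat\Theta_n$ gives an estimate of (\ref{target}), and the range over $\widehat\Theta_n$ gives a simultaneous confidence band.

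\section{Theoretical Results}
A set in $\C^m$ is \emph{pluripolar} if some plurisubharmonic function $u\not\equiv-\infty$ on $\C^m$ equals $-\infty$ on it. The zero set of a nonzero analytic function on a connected open subset of $\R^m$ is an example \cite[Section 4.7]{klimek}. The following conditions are imposed on the true model.

\begin{description}
\item[Assumption 1:] $\pi_0(U)\le\pi_1(U)$ almost surely, with strict inequality with positive probability, and $E|U|^2<\infty$.
\item[Assumption 2:] The derivative of $H$ has rank $K$ at some point of $(0,\infty)^K$.
\item[Assumption 3:] There is a compact interval $J\subset(0,\tau]$ of positive length with the following property. For $x=0,1$ and every subinterval $J'$ of positive length, an analytic function on a connected open subset of $\R^{2K}$ that vanishes on the arc $\{(\Lambda_x(t),\lambda_x(t)):t\in J'\}$ is identically zero. If $\pi_0=0$, this is required only for $x=0$.
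\item[Assumption 4:] The arcs in Assumption 3 are not pluripolar in $\C^{2K}$, and $\lambda_0$ is Lipschitz on $J$.
\item[Assumption 5:] $U\in[u_-,u_+]^K$ almost surely.
\item[Assumption 6:] For each $k$ there is a $z$ such that $P(X_e=1\mid X_I=z,U_k=u)$ is not almost surely constant on any neighborhood of the lower endpoint of the support of $U_k$.
\end{description}

Assumption 2 says that the instrument changes the frailty composition of the untreated in enough directions. Write $E_z$ for expectation given $X_e=0$, $X_I=z$. For $K=2$ it suffices that $E_0U$ and $E_1U$ are not proportional. For general $K$ it suffices that the matrix with entries
\[
\partial_j\log r_k(0)=\frac{E_0(U_jU_k)}{E_0U_k}-\frac{E_1(U_jU_k)}{E_1U_k}
\]
is nonsingular, which excludes one algebraic relation among the first two moments. Some confounding is needed. If $\pi_0$ and $\pi_1$ are constants, the observable curves are reproduced by a model with $U=(1,\dots,1)$, as in \cite{tsiatis}.

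Assumption 6 holds, for example, if $U_k$ is continuous and the probability in it is strictly monotone in $u$. Assumption 4 implies Assumption 3, and Theorem 2 shows that both are generic.

\paragraph{Theorem 1:} Suppose that a model satisfies Assumptions 1--3. Let a second model, marked by tildes and subject to none of Assumptions 1--6, have the same observable curves. Then there is a change of scales $\Phi$ such that
\[
\wt M_{xz}\circ\Phi=M_{xz},\qquad \wt\Lambda_x=\Phi\circ\Lambda_x\qquad(x,z=0,1).
\]
Hence every $F_k^a$ is identified on $[0,\tau]$, and every $S^a$ on $[0,\tau]^K$. If both models also satisfy Assumption 5 and the first satisfies Assumption 6, then $\Phi$ is linear, so the two models have the same hazard ratios $\lambda_{1k}(t)/\lambda_{0k}(t)$.

\medskip
The proof first finds an analytic map between the two untreated paths. Equality of the cause-specific densities forces this map to act on each coordinate separately. The treated path is then recovered from a differential equation.

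To make ``almost every'' precise, fix a smooth function $\varphi$ that equals 1 on $[0,1]$ and has support in $(-1/2,3/2)$. With independent coefficients uniform on $[-1,1]$, put
\begin{equation}\label{pert}
W(v)=\sum_{j\ge1}2^{-j^2}\sum_{i=0}^{2^j-1}\{\xi_{ji}+\xi'_{ji}(2^jv-i)\}\,\varphi(2^jv-i).
\end{equation}
This function is infinitely differentiable and vanishes outside $[-1/4,5/4]$. Each of its derivatives has a deterministic bound.

\paragraph{Theorem 2:} Take any baseline hazards that are Lipschitz on $J=[\tau/3,2\tau/3]$. Replace $\Lambda_{xk}(t)$ by $\Lambda_{xk}(t)+\sigma W_{xk}(3t/\tau-1)$, where the $W_{xk}$ are independent copies of $W$ and $\sigma>0$ is any number small enough to keep the hazards positive. With probability one, the new hazards satisfy Assumptions 3 and 4.

\medskip
This use of ``almost every'' follows the idea of prevalence \cite{hsy}. Assumptions 1, 2, 5 and 6 do not involve the baseline hazards, so the perturbation does not affect them. The Lipschitz condition is not needed to obtain Assumption 3. The proof shows that a pluripolar curve must come extremely close to algebraic hypersurfaces of low degree, and that a random curve does not.

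For two models, let $d(\theta,\wt\theta)$ be the largest uniform distance between their observable curves. Let $\Delta(\theta,\wt\theta)$ be the largest uniform distance between their targets (\ref{target}).

\paragraph{Theorem 3:} For every true model $\theta\in\Theta$, we have $P(\theta\in\widehat\Theta_n)\to1$. If $\theta$ satisfies Assumptions 1--5, there are constants $C_\theta$ and $c>0$ such that
\begin{equation}\label{mod}
\Delta(\theta,\wt\theta)\le C_\theta\,d(\theta,\wt\theta)^c\qquad\text{for all }\wt\theta\in\Theta .
\end{equation}
Consequently, for each $\gamma<c/2$, with probability tending to one,
\[
\sup_{\wt\theta\in\widehat\Theta_n}\Delta(\theta,\wt\theta)\le n^{-\gamma}.
\]
If Assumption 6 also holds, then (\ref{mod}) holds for every $c<1$, with $C_\theta$ depending on $c$. The error of the estimates and the width of the bands are then at most $n^{-1/2+o_p(1)}$.

\medskip
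The last theorem shows that Assumption 3 cannot simply be omitted.

\paragraph{Theorem 4:} Suppose that Assumption 1 holds and that a nonzero real polynomial $p$ vanishes on $\Lambda_0([0,\tau])$. Suppose also that the measure $P(X_e=0,U\in\cdot\mid X_I=1)$ dominates a positive multiple of Lebesgue measure on some ball. Then another model satisfying Assumption 1 has the same observable curves and a different $S^{(0,\dots,0)}$. It also has a different all-cause survival probability under treatment, $L\{\Lambda_1(t)\}$, at each $t>0$ with $p\{\Lambda_1(t)\}\ne0$.

\medskip
Such a polynomial exists when the untreated hazards are constant, are polynomial splines, or are Weibull with rational shapes.

\section{Implications for the transplant data example}
In the study of \cite{zheng}, one can take relapse, non-relapse mortality and informative dropout as three causes. Censoring at the end of the study is represented by $C$, whose law may depend on the period of transplantation. Rituximab was rarely used in the early period, so monotonicity is plausible. Under (\ref{model}) and Assumptions 1--3, Theorem 1 identifies the CIFs of relapse and non-relapse mortality if all patients, or none, were treated and dropout were prevented. Unrecorded factors such as molecular subtype may affect all three causes differently.

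With only the two clinical causes, Assumption 2 has an observable sufficient condition. The Jacobian determinant of $(M_{00},M_{01})$ is $\partial_1M_{00}\,\partial_2M_{00}\,(r_2-r_1)$. It is nonzero at $\Lambda_0(t)$ exactly when, among untreated patients, the hazard ratio between the two periods at time $t$ differs between the two causes. This does not verify the exclusion restriction, since a direct period effect could produce the same pattern. We have not reanalyzed the data.

\section{Discussion}
Dependence of uptake on the frailties is the reason an instrument is needed. In model (\ref{model}) it is also what identifies the dependence between the risks. A trial with perfect compliance and no other covariates does not carry this information.

The results rest on frailties that are fixed over time and act multiplicatively. This model does not contain the additive subdistribution model of \cite{zheng}. Identification proceeds by analytic extrapolation, and splines approximate any smooth hazard, so the unidentified models of Theorem 4 lie arbitrarily close to identified ones. The constant in Theorem 3 can therefore be very large, and the theorem does not promise precision at the sample size of a given registry. For this reason we would report the bands, whose asymptotic coverage does not require identification.

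We have not studied how to compute $\widehat\Theta_n$ efficiently. We also leave open the classification of paths that are analytic but not algebraic, and the exact size of the factor $n^{o(1)}$.

\appendix
\section*{Appendix}
From here on, $C$ and $c$ denote positive constants that may change from line to line. Under Assumption 1, the derivatives $\partial_kM_{00}$, $\partial_kM_{11}$ and $\partial_kM_c$ are strictly negative. Thus (\ref{obs}) and (\ref{indep}) give
\begin{align}
d\Lambda_{xk}&=-dF_{xxk}/\partial_kM_{xx}(\Lambda_x),\label{ode0}\\
d\Lambda_{1k}&=-d(F_{11k}-F_{10k})/\partial_kM_c(\Lambda_1).\label{ode1}
\end{align}
Recovering baseline hazards from such equations, once the transform is known, is an idea of \cite{avdb}. The difference in (\ref{ode1}) is the usual complier contrast \cite{ir}.

\subsection*{Proof of Theorem 1:}
\emph{Step 1. A local map between the untreated paths.}
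Choose $K$ components $G$ of $H$ whose Jacobian determinant is not identically zero. By Assumption 3 it is nonzero at $\Lambda_0(t)$ for some $t$ in the interior of $J$. Since $\wt G(\wt\Lambda_0)=G(\Lambda_0)$, the local analytic map $g=G^{-1}\circ\wt G$ satisfies $g(\wt\Lambda_0)=\Lambda_0$ on an interval $J'\subset J$. We show that $g$ is locally invertible somewhere along this arc.

Among the embedded analytic submanifolds of the domain of $g$ that contain a subarc of $\wt\Lambda_0(J')$, choose one, $V$, of least dimension. After shortening the arc, we may take $V$ to be one connected chart.

No nonzero analytic function $h$ on $V$ vanishes on this arc. Otherwise, let $j\ge1$ be the least order of a partial derivative of $h$ that does not vanish identically on the arc. Some derivative of order $j-1$ then vanishes on the arc and has nonzero gradient at a point of it. Near that point its zero set is a submanifold of smaller dimension containing a subarc, which contradicts the choice of $V$.

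Applying this to the minors of the derivative of $g|_V$, we find a point of the arc where $g|_V$ has its maximal rank. By the constant rank theorem, a subarc of $\Lambda_0(J')$ lies in an analytic submanifold whose dimension is that rank. Assumption 3 forces the rank to be $K$. Hence there are $t_1\in J$ and an analytic diffeomorphism $\Phi=g^{-1}$ on an open box $B$ around $b=\Lambda_0(t_1)$ such that $\wt\Lambda_0=\Phi(\Lambda_0)$ near $t_1$.

\medskip\noindent\emph{Step 2. The map acts on each coordinate separately.}
By (\ref{obs}), the analytic functions
\[
\wt M_{0z}\{\Phi(s)\}-M_{0z}(s),\qquad
\partial_k\wt M_{00}\{\Phi(s)\}\,\nabla\Phi_k(s)\cdot v-\partial_kM_{00}(s)\,v_k
\]
vanish at $(s,v)=(\Lambda_0(t),\lambda_0(t))$ for $t$ near $t_1$. By Assumption 3 they vanish on $B\times\R^K$. Taking $v=e_j$ shows that $\partial_j\Phi_k=0$ for $j\ne k$ and that $\partial_k\Phi_k>0$. So $\Phi_k(s)=\psi_k(s_k)$, and $\wt M_{0z}\circ\Phi=M_{0z}$ on $B$.

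\medskip\noindent\emph{Step 3. Extension to the orthant.}
Let $m_k(v)$ be $M_{00}$ evaluated at $b$ with its $k$th coordinate replaced by $v$. Define $\wt m_k$ in the same way from $\wt M_{00}$ and $\Phi(b)$. Both have negative derivative on $(0,\infty)$ and tend to zero at infinity. Near $b_k$ we have $\psi_k=\wt m_k^{-1}\circ m_k$.

This formula extends $\psi_k$ to an increasing analytic diffeomorphism from $(\alpha_k,\infty)$ onto $(\wt\alpha_k,\infty)$, where
\[
m_k(\alpha_k)=\wt m_k(\wt\alpha_k)=\min\{m_k(0),\wt m_k(0)\}.
\]
At least one of $\alpha_k$ and $\wt\alpha_k$ is zero. By analyticity, $\wt M_{0z}\circ\Phi=M_{0z}$ on $O=\prod_k(\alpha_k,\infty)$.

Consider the set of $t\in(0,\tau]$ with $\Lambda_0(t)\in O$ and $\wt\Lambda_0(t)=\Phi\{\Lambda_0(t)\}$. It contains $t_1$. It is open, because $\Phi$ carries solutions of (\ref{ode0}) with $x=0$ to solutions of the same equation for the second model, and solutions are locally unique in the open orthant. It is also closed in $(0,\tau]$. Indeed, $\Lambda_{0k}(t)=\alpha_k$ at a limit point would force $\wt\Lambda_{0k}(t)=\wt\alpha_k$, although both cumulative hazards are positive. The set is therefore all of $(0,\tau]$. Letting $t\downarrow0$ gives $\alpha_k=\wt\alpha_k=0$. Thus $\Phi$ is a change of scales.

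\medskip\noindent\emph{Step 4. The treated.}
By (\ref{indep}), $\wt M_c\circ\Phi=M_c$. Both $\Lambda_1$ and $\Phi^{-1}(\wt\Lambda_1)$ therefore solve (\ref{ode1}) and start at zero. Under Assumption 1, $1/\partial_kM_c$ is Lipschitz on compact subsets of the closed orthant. Gronwall's inequality shows that the two paths coincide.

Now $\wt M_{10}\circ\Phi-M_{10}$ vanishes along $\Lambda_1$, and hence everywhere by Assumption 3. If $\pi_0=0$, both transforms are zero and the assumption is not needed. Finally $M_{11}=M_{10}+M_c$, which proves the first assertion.

For the last assertion, note that $\psi_k=\wt L_k^{-1}\circ L_k$ is holomorphic near zero when the frailties are bounded. Apply the next lemma to the pair $(L_k(v),M_{1z}(ve_k))$, with $z$ from Assumption 6. \hfill$\square$

\paragraph{Lemma 1:} Let $\mu$ be a probability measure on $[u_-,u_+]$, let $0\le\pi\le1$, and put
\[
A(v)=\Big(\int e^{-vu}\,d\mu(u),\ \int\pi(u)e^{-vu}\,d\mu(u)\Big).
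\]
Define $\wt A$ from another such pair $(\wt\mu,\wt\pi)$. Suppose that $A=\wt A\circ\psi$ near zero, where $\psi$ is holomorphic and $\psi(0)=0$. If $\pi$ is not $\mu$-almost everywhere constant on any neighborhood of $u_0=\min\operatorname{supp}\mu$, then $\psi$ is linear.

\medskip\noindent\textbf{Proof:} We use two classical results. If $f$ and $g$ are nonconstant entire functions, $g$ is transcendental and $f\circ g$ has finite order, then $f$ has order zero \cite{polya}. If $f$ is nonconstant and of order less than $1/2$, then $\limsup_{R\to\infty}\min_{|w|=R}|f(w)|=\infty$ \cite[Chapter 3]{boas}.

We first factor $A$ and $\wt A$ through a common curve, in the spirit of \cite{er}. The irreducible germs of holomorphic curves in $\C^2$ form a union of Riemann surfaces, the analytic configurations of \cite{weyl}. Sending $v$ to the germ traced by $A$ near $v$ is a holomorphic map into one of these surfaces. The corresponding map for $\wt A$ has values in the same surface, since $A=\wt A\circ\psi$ near zero.

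Lift both maps to the universal cover so that they agree at zero. The cover is not the disc, by Liouville's theorem. It is not the sphere, since it carries a nonconstant holomorphic function. It is therefore $\C$, and we obtain entire maps $f=(f_1,f_2)$, $q$ and $\wt q$ with
\[
A=f\circ q,\qquad \wt A=f\circ\wt q,\qquad q=\wt q\circ\psi\ \text{ near }0 .
\]

Suppose that $q$ is transcendental. Then $f_1$ has order zero, so $|f_1|>1$ on some circle surrounding $q(0)$. Since $0<A_1\le1$ on $[0,\infty)$, the set $q([0,\infty))$ lies inside that circle. The cluster set of $q(v)$ as $v\to+\infty$ is connected and consists of zeros of $f_1$. It is thus a single zero $\zeta$, of some multiplicity $j$.

Since $0\le A_2\le A_1$ on the real axis, $f_2/f_1$ has a removable singularity at $\zeta$, with some value $\kappa$. Hence $|f_2-\kappa f_1|\le C|f_1|^{1+1/j}$ near $\zeta$. With $d\nu=(\pi-\kappa)\,d\mu$ and $u_1=u_0(1+1/j)$, this gives
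\[
\int e^{-vu}\,d\nu(u)=O(e^{-u_1v})\qquad(v\to+\infty).
\]
The entire function $\int_{[u_0,u_1)}e^{v(u_1-u)}\,d\nu(u)$ is then bounded on the positive axis and on the left half-plane. It has exponential type, so the Phragm\'en--Lindel\"of principle in the two remaining quadrants shows that it is constant. Its limit at $-\infty$ is zero. Thus $\nu$ vanishes on $[u_0,u_1)$, contrary to the hypothesis.

So $q$ is a polynomial. If its degree $j$ is at least two, take a $j$th root of unity $\omega$ with negative real part. For large $R$, the equation $q(v)=q(-R)$ has a root $v=-R\omega\{1+o(1)\}$ in the right half-plane. Then $A_1(-R)=A_1(v)$ has modulus at most one, whereas $A_1(-R)\to\infty$. Therefore $q$ is affine and $f_1$ has order one. It follows that $\wt q$ is a polynomial, and the same argument makes it affine. Hence $\psi$ is linear. \hfill$\square$

\subsection*{Proof of Theorem 2:}
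Fix $x$ and put $m=2K$. After deterministic rescaling of time and space, write the curve $(\Lambda_x,\lambda_x)$ on $J$ as a map $y$ from $[0,1]$ into the unit ball of $\R^m$. We show that, almost surely, every plurisubharmonic $u\not\equiv-\infty$ on $\C^m$ satisfies $u\{y(t)\}>-\infty$ for almost all $t$. This implies that no subarc is pluripolar.

Let $B(p,r)$ denote a closed complex ball. Throughout, $\ell$ is a large power of two, $r=e^{-\ell}$ and $D=\ell^5$.

\medskip\noindent\emph{Step 1. From a plurisubharmonic function to a polynomial.}
Suppose that $u\{y(t)\}=-\infty$ on a set of positive measure. We claim that for infinitely many $\ell$ there is a nonzero polynomial $P$ of degree at most $D$ such that
\begin{equation}\label{liou}
\|P\|_{B(y(t),2r)}\ge8\,|P\{y(t)\}|\quad\text{on a set of $t$ of measure at least }1/(2\ell).
\end{equation}
The use of weighted $L^2$ spaces for this purpose goes back to Bombieri \cite{bombieri} and Demailly \cite{demailly}.

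Normalize so that $u\le0$ on $B(0,6)$, and put $u_r(p)=\max_{B(p,r)}u$. This is finite and convex in $\log r$, and it decreases to $u(p)$ as $r\downarrow0$. For $|p|\le1$ we have $u_2(p)\ge u_1(0)$ and $u_4(p)\le0$. Convexity then gives $u_r(p)\ge-C\ell$. Let
\[
A_\ell=\{t:\ u_r\{y(t)\}-u_{r^2}\{y(t)\}>1/\ell\}.
\]
If $A_\ell$ had measure at most $1/\ell$ for all large $\ell$, the Borel--Cantelli lemma would make these increments summable for almost every $t$. The increments telescope, so $u\{y(t)\}$ would be finite almost everywhere. Hence $A_\ell$ has measure greater than $1/\ell$ for infinitely many $\ell$. Fix a large such $\ell$.

Use a grid of cubes of diameter $r^2/2$ to split $y(A_\ell)$ into $N\le Cr^{-2m}$ nonempty pieces. Choose $p_i$ in piece $i$ and $q_i\in B(p_i,r)$ with $u(q_i)=u_r(p_i)$. Put $w_i=\exp\{\ell^3u_r(p_i)\}$, so that $w_i\ge e^{-C\ell^4}$.

The Ohsawa--Takegoshi theorem \cite{ot}, in the form used in \cite[Proposition 3.1]{demailly}, states the following. For a plurisubharmonic weight $\phi$ on a ball and a point $q$ in it, there is a holomorphic $f$ with $f(q)=1$ and $\int|f|^2e^{-\phi}\le Ce^{-\phi(q)}$, where $C$ depends only on the ball. Taking $\phi=2\ell^3u$, we obtain holomorphic functions $f_i$ on $|s|<6$ with
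\[
\int|f_i|^2e^{-2\ell^3u}\le1,\qquad |f_i(q_i)|\ge cw_i .
\]
Let $f=\sum_i\pm f_i$ with independent random signs. For each $i$, the inequality $|f(q_i)|\ge|f_i(q_i)|$ has probability at least $1/2$. We can therefore fix the signs so that it holds for pieces that account for at least half the measure of $A_\ell$.

For $p$ in piece $i$, the mean value inequality on $B(p,r^2/2)\subset B(p_i,r^2)$ gives
\[
|f(p)|\le CNr^{-2m}\exp\{\ell^3u_{r^2}(p_i)\}\le Ce^{4m\ell-\ell^2}w_i=o(w_i).
\]
Also $|f|\le CN$ on $B(0,5)$, because $u\le0$. The Taylor polynomial $P$ of $f$ of degree $D$ thus differs from $f$ on $B(0,2)$ by at most $CN2^{-D}=o(\min_iw_i)$. Since $|q_i-p|\le2r$, this proves (\ref{liou}).

\medskip\noindent\emph{Step 2. Reduction to finitely many thin sets.}
For a nonzero polynomial $P$ of degree at most $D$, define
\[
\mathcal T(P)=\{p\in\R^m:\ |p|\le1,\ \|P\|_{B(p,2r)}\ge2|P(p)|\}.
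\]
Suppose that $|\partial_jP_*(p)|\le(4mr)^{-1}|P_*(p)|$ for all $j$ and all partial derivatives $P_*$ of $P$, including $P$ itself. Taylor's formula then gives $\|P\|_{B(p,2r)}\le e^{1/2}|P(p)|$, so $p\notin\mathcal T(P)$.

At a point of $\mathcal T(P)$, therefore, one of these inequalities fails. The restriction of $P_*$ to the $j$th coordinate line through $p$ is then a nonzero polynomial with a complex root within $4mDr$ of $p$. On each real coordinate line, such points have total length at most $8mD^2r$. By Fubini's theorem and a sum over $P_*$ and $j$,
\begin{equation}\label{vol}
\operatorname{vol}\mathcal T(P)\le CD^{m+2}r .
\end{equation}

Normalize polynomials by $\|P\|_{B(0,2)}=1$. Bernstein's growth inequality gives $\|P\|_{B(p,2r)}\ge(2r/3)^D\ge r^{2D}$ for $|p|\le1$. Choose an $r^{2D}/8$-net $\mathcal N_\ell$ of the normalized polynomials in this norm. The space has complex dimension at most $(D+1)^m$, so we can arrange $\log|\mathcal N_\ell|\le C\ell^{5m+6}$. If $P$ satisfies the inequality in (\ref{liou}) at $t$, then $y(t)\in\mathcal T(P_0)$ for the nearest $P_0\in\mathcal N_\ell$.

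It remains to prove that, almost surely for all large $\ell$, the curve spends time less than $1/(2\ell)$ in $\mathcal T(P_0)$ for every $P_0\in\mathcal N_\ell$. This event does not involve $u$.

\medskip\noindent\emph{Step 3. The random curve avoids these sets.}
Fix $P_0$ and choose the level $j$ in (\ref{pert}) by $2^j=\ell^{5m+8}$. Let $Y_i\in[0,1]$ be the fraction of $[i2^{-j},(i+1)2^{-j}]$ on which $y(t)\in\mathcal T(P_0)$.

Condition on all coefficients except those of level $j$ with even $i$. By the support of $\varphi$, the $Y_i$ with even $i$ are then independent. On interval $i$, the remaining coefficients contribute
\[
2^{-j^2}\big(\xi_{ji}+\xi'_{ji}(2^jt-i),\ 2^j\xi'_{ji}\big)
\]
to $(W,W')$, independently for the $K$ causes. Hence $y(t)$ has a conditional density bounded by $C2^{2Kj^2}$. Since $j=O(\log\ell)$, (\ref{vol}) bounds the conditional mean of $\sum_{i\text{ even}}Y_i$ by $C2^{j+2Kj^2}D^{m+2}e^{-\ell}$. This is at most $1/2$ for large $\ell$.

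The inequality $e^{Y_i}\le1+2Y_i$ now gives $E\exp(\sum_{i\text{ even}}Y_i)\le e$. The same holds for odd $i$. If the time spent in $\mathcal T(P_0)$ is at least $1/(2\ell)$, one of the two sums is at least $2^j/(4\ell)$. By Markov's inequality, the probability that this happens for some $P_0\in\mathcal N_\ell$ is at most
\[
2\exp\big(1+C\ell^{5m+6}-\ell^{5m+7}/4\big).
\]
These bounds are summable, and the Borel--Cantelli lemma finishes the argument. The perturbation is smooth, so it preserves the Lipschitz condition. \hfill$\square$

\subsection*{Proof of Theorem 3:}
The coverage statement follows from the $O_p(n^{-1/2})$ error of the preliminary estimators. When $\theta\in\widehat\Theta_n$, every $\wt\theta\in\widehat\Theta_n$ has $d(\theta,\wt\theta)\le2n^{-1/2}\log n$. So only the assertions about (\ref{mod}) need proof. Put $\eta=d(\theta,\wt\theta)$. We may assume that $\eta$ is small, since $\Delta\le1$, and that it is positive, by Theorem 1.

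We use three facts. In the first two, all curves and integrators are continuous with uniformly bounded variation.
\begin{enumerate}
\item[(a)] For bounded Lipschitz $f$, the integrals $\int f(y)\,dy_k$ and $\int f(\wt y)\,d\wt y_k$ over any time interval differ by at most $C\|y-\wt y\|$. This follows by integration by parts.
\item[(b)] Suppose that $dy_k=f_k(y)\,dA_k$ and $d\wt y_k=\wt f_k(\wt y)\,d\wt A_k$, where $f$ is bounded and Lipschitz on a neighborhood of the range of $y$. For any time $t_0$,
\[
\|y-\wt y\|\le C\{|y(t_0)-\wt y(t_0)|+\|f-\wt f\|+\|A-\wt A\|\},
\]
provided the right side is small. To see this, integrate $\int f_k(\wt y)\,d(\wt A_k-A_k)$ by parts and apply Gronwall's inequality until $\wt y$ leaves the neighborhood. The bound shows that it never does.
\item[(c)] Let $\Omega\subset\C^m$ be a bounded domain, $A\subset\Omega$ a compact non-pluripolar set, and $A'\subset\Omega$ compact. There is $c\in(0,1]$ such that $\|f\|_{A'}\le\|f\|_A^c\|f\|_\Omega^{1-c}$ for all bounded holomorphic $f$. This is the two-constants theorem \cite[Sections 4.5 and 4.7]{klimek}.
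\end{enumerate}

\noindent\emph{Step 1. Fixing the scales.}
Choose $R>\max_{x,k}\Lambda_{xk}(\tau)$ and put $\mathcal B=[0,R]^K$. For $\wt\theta\in\Theta$, define a change of scales $\Phi$ by $\psi_k=\wt L_k^{-1}\circ L_k$.

On $[0,R]$ the values of $\psi_k$ lie in $[0,Ru_+/u_-]$. On that interval $|\wt L_k'|$ is bounded below, and $\wt L_k$ is bounded on a complex neighborhood of it, uniformly over $\Theta$. By the inverse function theorem, there are fixed open rectangles $Q_k\supset[0,R]$ such that every $\psi_k$ is holomorphic and uniformly bounded on a fixed neighborhood of $\overline Q_k$. Choose them so that $L_k'\ne0$ on $\overline Q_k$, and put
\[
Q=\prod_kQ_k,\qquad N_{xz}=\wt M_{xz}\circ\Phi,\qquad \Gamma_x=\Phi^{-1}\circ\wt\Lambda_x,\qquad
\rho=\eta+\max_{x,z}\|N_{xz}-M_{xz}\|_Q .
\]
The pair $(N,\Gamma)$ gives the observable curves and targets of $\wt\theta$ through (\ref{obs})--(\ref{target}). The function $L^N=N_{00}+N_{10}$ agrees with $L$ on each coordinate axis.

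We claim that $\rho\to0$ as $\eta\to0$. Take any sequence of models with $\eta\to0$. Along a subsequence, the four measures $\wt P(X_e=x,U\in\cdot\mid X_I=z)$ converge weakly, so their transforms converge locally uniformly on $\C^K$. The paths are bounded, because
\[
0<S_{xx}(\tau)-\eta\le\exp\Big\{-u_-\sum_k\wt\Lambda_{xk}(\tau)\Big\}.
\]
By (\ref{ode0}) and (b), they form a uniformly Cauchy sequence. By (a), the limits satisfy (\ref{obs}) with the true observable curves. Equation (\ref{ode0}) then shows that the limit paths have positive continuous derivatives on $(0,\tau]$.

The limit is therefore a model to which Theorem 1 applies, and the change of scales in that theorem must be the one defined by matching the $L_k$. It follows that $N_{xz}\to M_{xz}$ on $\mathcal B$. By Montel's theorem and the identity theorem, the convergence is uniform on $Q$. This proves the claim.

Call a quantity \emph{negligible} if, for small $\eta$, it is at most $C\rho(\eta/\rho)^c$ in absolute value, with $C$ and $c\in(0,1]$ independent of $\wt\theta$. Quantities of order $\eta$ are negligible. We have two further rules.
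\begin{enumerate}
\item[(d)] A holomorphic function that is $O(\rho)$ on a fixed domain, and negligible on a fixed compact non-pluripolar subset, is negligible on every fixed compact subset. So are its derivatives. This follows from (c) and Cauchy's estimates.
\item[(e)] Let a real function $h$ on a fixed interval have supremum norm and Lipschitz constant $O(\rho)$. Suppose that its integrals over subintervals, against a fixed density bounded away from zero, are uniformly negligible. Then $h$ is negligible. Indeed, integrating near a maximum of $|h|$ gives an integral of size at least $c\|h\|^2/\rho$.
\end{enumerate}
Below, neighborhoods are shrunk finitely many times, always independently of $\wt\theta$.

\medskip\noindent\emph{Step 2. The local map.}
Let $\Gamma^*$ solve
\[
d\Gamma^*_k=-dF_{00k}/\partial_kN_{00}(\Gamma^*),\qquad\Gamma^*(0)=0 .
\]
By (b), $\Gamma^*-\Gamma_0=O(\eta)$ and $\Gamma^*-\Lambda_0=O(\rho)$. The differential equations show that the time derivative of $\Gamma^*-\Lambda_0$ is also $O(\rho)$ on $J$.

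Define $r_k^N$, $H^N$ and $G^N$ from $N$ as $r_k$, $H$ and $G$ were defined from $M$. By (\ref{obs}) and (a),
\[
N_{0z}(\Gamma^*)-M_{0z}(\Lambda_0)=O(\eta),\qquad
\int_0^t\{r_k^N(\Gamma^*)-r_k(\Lambda_0)\}\,dF_{00k}=O(\eta).
\]
Rule (e) now shows that $H^N(\Gamma^*)-H(\Lambda_0)$ is negligible on $J$.

Fix $t_1$ in the interior of $J$ such that $G$ has nonzero Jacobian determinant at $b=\Lambda_0(t_1)$. On a fixed small polydisc around $b$, the map $\Psi=(G^N)^{-1}\circ G$ is holomorphic and differs from the identity by $O(\rho)$. On a fixed interval $J_1$ around $t_1$, the difference $\Gamma^*-\Psi(\Lambda_0)$ is negligible.

Hence $N_{0z}\circ\Psi-M_{0z}$ is negligible on $\Lambda_0(J_1)$. This set is non-pluripolar, because it is a projection of a non-pluripolar arc. By (d), $N_{0z}\circ\Psi-M_{0z}$ is negligible near $b$.

Next consider
\[
h_k(s,v)=\partial_kN_{00}\{\Psi(s)\}\,\nabla\Psi_k(s)\cdot v-\partial_kM_{00}(s)\,v_k ,
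\]
which is $O(\rho)$ for $s$ near $b$ and $v$ in any fixed ball. The integral of $h_k(\Lambda_0,\lambda_0)$ over a subinterval of $J_1$ equals
\[
\int\partial_kN_{00}\{\Psi(\Lambda_0)\}\,d\Psi_k(\Lambda_0)-\int\partial_kN_{00}(\Gamma^*)\,d\Gamma_k^* ,
\]
which is negligible by (a). Since $\lambda_0$ is Lipschitz, (e) makes $h_k$ negligible on the arc. Assumption 4 and (d) extend this to $s$ near $b$ and $v=e_j$. Thus $\partial_j\Psi_k$ is negligible near $b$ for $j\ne k$.

\medskip\noindent\emph{Step 3. Extension to the whole box.}
Write $b[k,v]$ for $b$ with its $k$th coordinate replaced by $v$. Define $\chi_k$ by
\[
N_{00}\big(\Psi(b)[k,\chi_k(v)]\big)=M_{00}\big(b[k,v]\big),
\]
and put $\chi(s)=(\chi_1(s_1),\dots,\chi_K(s_K))$. Since $\partial_kM_{00}<0$ on $\mathcal B$, the map $\chi$ is holomorphic on a fixed neighborhood of $\mathcal B$ and differs from the identity by $O(\rho)$.

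By Step 2, $\Psi_k(b[k,v])$ satisfies the defining equation of $\chi_k(v)$ up to a negligible error, for $v$ near $b_k$. So $\Psi-\chi$ is negligible near $b$. By (d), $N_{0z}\circ\chi-M_{0z}$ is negligible on a neighborhood of $\mathcal B$.

The path $\chi^{-1}(\Gamma^*)$ solves (\ref{ode0}) for $x=0$ with $N_{00}\circ\chi$ in place of $M_{00}$. At $t_1$ it differs negligibly from $\Lambda_0$, so by (b) it does so on all of $[0,\tau]$. Evaluating at zero shows that $\chi^{-1}(0)$ and $\chi(0)$ are negligible.

Similarly, $\chi^{-1}(\Gamma_1)$ solves (\ref{ode1}) with $(N_{00}-N_{01})\circ\chi$ in place of $M_c$, and with the observable curves of $\wt\theta$. Its initial value is negligible, so $\chi^{-1}(\Gamma_1)-\Lambda_1$ is negligible by (b). Hence $N_{10}\circ\chi-M_{10}$ is negligible on $\Lambda_1(J)$, and by (d) on a neighborhood of $\mathcal B$. If $\pi_0=0$, this conclusion is immediate, because $\wt S_{10}(0)\le\eta$.

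It follows that $L^N\circ\chi-L$ is negligible. Evaluate it at $ve_k$, and use that $\chi(0)$ is negligible and $L^N=L$ on the axes. We find that $L_k\{\chi_k(v)\}-L_k(v)$ is negligible, and hence so is $\chi_k(v)-v$. Consequently all the differences $N_{xz}-M_{xz}$ are negligible near $\mathcal B$, and so are the differences $\Gamma_x-\Lambda_x$. By (\ref{target}) and (a),
\begin{equation}\label{interp}
\Delta(\theta,\wt\theta)+\max_{x,z}\|N_{xz}-M_{xz}\|_{\mathcal B}\le C\rho^{1-c_0}\eta^{c_0}
\end{equation}
for some $c_0\in(0,1]$. Since $\rho\le1$ for small $\eta$, this proves (\ref{mod}).

\medskip\noindent\emph{Step 4. Improving the exponent.}
Let Assumption 6 hold and fix $c<1$. By (\ref{interp}), $\Delta\le C\rho$, so it is enough to show that $\rho\le\eta^c$ for small $\eta$. Suppose that this fails along a sequence with $\eta\to0$, and pass to a convergent subsequence as in Step 1. By the last part of Theorem 1, the limiting change of scales is linear, say $\psi_k(v)=\kappa_kv$. Therefore
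\[
\wt M_{xz}(\kappa_1s_1,\dots,\kappa_Ks_K)\longrightarrow M_{xz}(s)\quad\text{locally uniformly on }\C^K .
\]

Let $\Omega_k=\{v\in\C:L_k'(v)\ne0\}$. Take any domain $V_k\supset\overline Q_k$ that is relatively compact in $\Omega_k$. By Rouch\'e's theorem, far enough along the sequence, the equation $\wt L_k(w)=L_k(v)$ has a unique root near $\kappa_kv$ for each $v\in V_k$. This root is holomorphic in $v$, extends $\psi_k$, and converges uniformly to $\kappa_kv$. Thus $N_{xz}-M_{xz}$ extends holomorphically to $\prod_kV_k$, where it is eventually bounded by one.

Let $\omega_k(v)$ be the probability that planar Brownian motion started at $v$ hits $[0,R]$ before leaving $V_k$. It is continuous in $v$. Brownian motion almost surely hits the segment and avoids the discrete set $\C\setminus\Omega_k$. So $\omega_k\uparrow1$ as $V_k\uparrow\Omega_k$, uniformly on $\overline Q_k$ by Dini's theorem.

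A holomorphic function $f$ bounded by one on $V_k$ satisfies $|f(v)|\le\|f\|_{[0,R]}^{\omega_k(v)}$. Apply this in each coordinate in turn. For any fixed $\omega<1$, with the $V_k$ chosen large enough, we eventually have
\[
\|N_{xz}-M_{xz}\|_Q\le\|N_{xz}-M_{xz}\|_{\mathcal B}^{\omega}.
\]
Together with (\ref{interp}), this gives $\rho\le\eta+(C\rho^{1-c_0}\eta^{c_0})^\omega$. Hence
\[
\rho\le C\eta^{\,c_0\omega/(1-\omega+c_0\omega)} .
\]
The exponent exceeds $c$ when $\omega$ is close to one, which is a contradiction. \hfill$\square$

\subsection*{Proof of Theorem 4:}
Take a nonzero smooth function $\phi\ge0$ with compact support inside the given ball, and let $\widehat\phi>0$ be its Laplace transform. The function $h=\partial_1\,p(\partial)^2\phi$ has transform $\widehat h(s)=s_1p(s)^2\widehat\phi(s)$.

For small $\sigma>0$, add $\sigma h(u)\,du$ to both measures $P(X_e=0,U\in du\mid X_I=z)$, and leave everything else unchanged. Both remain nonnegative, because $1-\pi_0\ge1-\pi_1$. Their masses are unchanged, because $\widehat h(0)=0$. The law of $U$ is still the same in the two instrument groups and $M_c$ is unchanged, so we have a model satisfying Assumption 1.

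The function $\widehat h$ and its gradient vanish along $\Lambda_0$. By (\ref{obs}), the observable curves are therefore unchanged. However, $L$ changes by $\sigma\widehat h$, which is nonzero wherever $s_1p(s)\ne0$. Such points exist in the open box $\prod_k(0,\Lambda_{0k}(\tau))$, and they include $\Lambda_1(t)$ under the stated condition. \hfill$\square$

\end{document}
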